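# A Short Proof That Graph Dimension One Does Not Ensure Robust Multiclass Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits proper robust learning in the multiclass setting. Xu and Liu showed that a class of graph dimension one can fail to be robustly Probably Approximately Correct (PAC) learnable. Their proof, like the binary proof it extends, builds a hard class for each sample size, glues these classes together, and bounds the dimension of the union by a six-case analysis. We prove the theorem with a single explicit class, for which returning a hypothesis amounts to guessing a sequence of bits. The proof uses no outside result, keeps the original constants, and covers every dimension, every number of labels $k\ge2$ and every $\ell_p$ ball of positive radius. We then give a direct proof of the sample complexity lower bound based on the adversarial Natarajan dimension (AN-dimension). Finally, we show that our class separates the AN-dimension from the adversarial graph dimension (AG-dimension).

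## 1 Introduction

A robust classifier must label a test point correctly even after an adversary has perturbed it. Without an adversary, finite graph dimension guarantees that a multiclass hypothesis class can be learned properly, that is, by an algorithm that returns a member of the class. Xu and Liu [1, Theorem 3] showed that this guarantee fails under perturbations, already for graph dimension one. This is their lead theorem and the reason they introduce new dimensions. Our aim is to simplify its proof.

The existing argument fixes a sample size $m$, takes $3m$ points, and builds hypotheses that are non-robust on exactly $m$ of them. It defeats the learner by averaging over $\binom{3m}{2m}$ supports, conditionally on the sample. Because the class depends on $m$, the classes for all $m$ must then be merged. Each hypothesis is altered so that it fails on the blocks belonging to the other sample sizes, and six cases are checked to see that the dimension is still one.

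We instead arrange the points in pairs and make every hypothesis non-robust on *exactly one point of each pair*. This condition does not mention $m$, so there is nothing to merge. The hypotheses keep disjoint supports, so the dimension bound needs no cases. The choices in different pairs are unconstrained, so the only probabilistic fact needed is that an unseen fair coin cannot be predicted.

Section 3 contains the whole proof. Sections 4 and 5 are supplementary and treat the sample complexity bounds and the non-equivalence theorem of [1]. We do not revisit its results on linear predictors.

**Related work.** Montasser, Hanneke and Srebro [2] proved the binary theorem by the $3m$-point argument, which [1] adapts to the graph dimension. Variants of their construction appear in [3, 4, 5, 6]. We take from [2] the idea of giving each hypothesis a private set of points hidden inside the perturbation sets. Our averaging step is the standard no-free-lunch argument [7, Theorem 5.1], which we carry out in full.

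Pairs of incompatible examples also occur in the robust shattering dimension of [2] and in the robust no-free-lunch lemma of [8]. There the two examples have opposite labels and overlapping perturbation sets. Realizing all choices from many such pairs forces a large VC-dimension, so they cannot yield the present theorem. Our two examples have the *same* label, and their incompatibility comes from the class alone. Section 4 uses Assouad's method, in the form applied to classification in [9].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\mathbb 1(\cdot)$ be the indicator of an event. Instances lie in $\mathcal X=\mathbb R^d$ and labels in $\mathcal Y=[k]$, where $d\ge1$ and $k\ge2$. An adversary assigns a nonempty set $\mathcal U(x)\subset\mathcal X$ to each instance $x$. The robust loss and the adversarial risk of a classifier $h$ are

$$\ell_{\mathcal U}(h;x,y)=\mathbb 1\big(h(z)\ne y\text{ for some }z\in\mathcal U(x)\big),\qquad R_{\mathcal U}(h;\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell_{\mathcal U}(h;x,y).$$

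We call $h$ *robustly correct* on an example if its robust loss there is zero. A distribution is *realizable* by $\mathcal H\subset\mathcal Y^{\mathcal X}$ if some member of $\mathcal H$ has adversarial risk zero. As in [1], all learning algorithms are proper: they map finite samples to members of $\mathcal H$.

**Definition 1** (Robust PAC learnability). The agnostic sample complexity $m^{ag}_{\mathcal H,\mathcal U}(\epsilon,\delta)$ is the least $m_0$ for which some algorithm $\mathcal A$ satisfies

$$\mathbb P_{\mathcal S\sim\mathcal D^m}\Big[R_{\mathcal U}(\mathcal A(\mathcal S);\mathcal D)\le\inf_{h\in\mathcal H}R_{\mathcal U}(h;\mathcal D)+\epsilon\Big]\ge1-\delta$$

for all $m\ge m_0$ and all $\mathcal D$. Requiring this only for realizable $\mathcal D$ defines $m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)$. In either setting, $\mathcal H$ is *robustly PAC learnable* if one algorithm achieves this with a finite $m_0$ for each $\epsilon,\delta\in(0,1)$.

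**Definition 2** (Graph dimension). A finite set $S\subset\mathcal X$ is *G-shattered* by $\mathcal H$ if, for some $f:S\to\mathcal Y$, every subset of $S$ has the form $\{x\in S:h(x)=f(x)\}$ with $h\in\mathcal H$. The graph dimension $d_G(\mathcal H)$ is the supremum of the sizes of such sets.

## 3 Graph dimension one does not ensure robust multiclass learning

Theorem 3 of [1] asserts that some class of graph dimension one is not robustly PAC learnable under some adversary. We prove it in the following explicit form.

**Theorem 1.** *Let $\mathcal U(x)=\{z:\|z-x\|_p\le r\}$, where $1\le p\le\infty$ and $r>0$. There is a class $\mathcal H\subset\mathcal Y^{\mathcal X}$ with $d_G(\mathcal H)=1$ such that, for every learning algorithm $\mathcal A$ and every $m\ge1$, some realizable distribution $\mathcal D$ satisfies*

$$\mathbb P_{\mathcal S\sim\mathcal D^m}\big[R_{\mathcal U}(\mathcal A(\mathcal S);\mathcal D)>1/8\big]\ge1/7.$$

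*In particular, $\mathcal H$ is not robustly PAC learnable in either the realizable or the agnostic setting.*

*Proof.* Rescale so that $r=1$, and identify $\mathbb R$ with the first coordinate axis of $\mathcal X$. Put $x_{i,a}=4i+2a$ for integers $i\ge1$ and $a\in\{0,1\}$. For $t\in[0,1)$, let $t_i=\lfloor2^it\rfloor\bmod2$ be its $i$-th binary digit, and define

$$h_t(x)=\begin{cases}2,&x=x_{i,\,1-t_i}+t\ \text{ for some }i\ge1,\\[2pt]1,&\text{otherwise,}\end{cases}\qquad\qquad\mathcal H=\{h_t:t\in[0,1)\}.$$

The $x_{i,a}$ are distinct even integers, and $x_{i,a}+t$ is within distance $1$ of $x_{i,a}$ and of no other even integer. Hence

$$\ell_{\mathcal U}(h_t;x_{i,a},1)=\mathbb 1(t_i\ne a).\tag{1}$$

*The dimension is one.* If $h_t(x)=2$, then $t$ is the fractional part of $x$. So at each point, all hypotheses but at most one give the label $1$. On two points, $\mathcal H$ therefore has at most three restrictions, whereas G-shattering needs four. Any point at which two hypotheses differ is G-shattered, so $d_G(\mathcal H)=1$.

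*Every algorithm fails.* For $w\in\{0,1\}^{2m}$, let $\mathcal D_w$ be uniform on the examples $(x_{i,w_i},1)$, $i\in[2m]$. By (1), it is realized by $h_t$ with $t=\sum_iw_i2^{-i}$.

Choose $w$ uniformly at random. Generate a sample $\mathcal S\sim\mathcal D_w^m$ and a test example by drawing independent uniform indices $i_1,\dots,i_m,j\in[2m]$, and write $\mathcal A(\mathcal S)=h_\tau$. With probability at least $1/2$, the index $j$ is not among $i_1,\dots,i_m$. Given any such indices, $w_j$ is a fair coin independent of $\mathcal S$, and hence of $\tau_j$. By (1),

$$\mathbb E_w\,\mathbb E_{\mathcal S}\,R_{\mathcal U}(\mathcal A(\mathcal S);\mathcal D_w)=\mathbb P[\tau_j\ne w_j]\ge\frac12\cdot\frac12=\frac14.$$

Fix $w$ for which the risk $R=R_{\mathcal U}(\mathcal A(\mathcal S);\mathcal D_w)$ has mean at least $1/4$. Since $R\le1$, we have $\frac14\le\frac18+\frac78\,\mathbb P[R>\frac18]$, that is, $\mathbb P[R>\frac18]\ge\frac17$. $\square$

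The probability spaces in this proof are finite, so no measurability assumption on $\mathcal A$ is needed.

## 4 Sample complexity in terms of the AG-dimension and AN-dimension

In place of the graph dimension, [1] proposes the following two quantities.

**Definition 3** (AG-dimension). $d_G^{\mathcal U}(\mathcal H)$ is the supremum of the sizes of finite sets $S$ with the following property. For some $f:S\to\mathcal Y$, every subset of $S$ has the form $\{x\in S:\ell_{\mathcal U}(h;x,f(x))=0\}$ with $h\in\mathcal H$.

**Definition 4** (AN-dimension). $d_N^{\mathcal U}(\mathcal H)$ is the supremum of the sizes of finite sets $S$ with the following property. There are $f_0,f_1:S\to\mathcal Y$, different at every point, such that for each $w\in\{0,1\}^S$ some $h\in\mathcal H$ is robustly correct on all the examples $(x,f_{w_x}(x))$, $x\in S$.

### 4.1 Upper bounds

We recall this direction for completeness and claim no simplification of it. No classifier is robustly correct on one instance with two different labels. So a set of examples shattered by the loss class $\{\ell_{\mathcal U}(h;\cdot):h\in\mathcal H\}$ has distinct instances, and Definition 3 says that this class has VC-dimension $v=d_G^{\mathcal U}(\mathcal H)$.

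Under the usual measurability conditions, a class of $\{0,1\}$-valued functions of VC-dimension $v$ satisfies each of the following with probability at least $1-\delta$, for $\epsilon,\delta\le1/2$ and an absolute constant $C$.

- With $C(v\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon$ samples, every function that vanishes on the sample has mean at most $\epsilon$ [10].
- With $C(v+\ln\frac1\delta)/\epsilon^2$ samples, every empirical mean is within $\epsilon/2$ of the true mean [11, Chapter 4].

Minimizing the empirical robust loss thus learns with these sample sizes in the realizable and agnostic settings, respectively. This is Theorem 4 of [1], obtained by the same reduction as there.

### 4.2 Lower bounds

Definition 4 also provides pairs of incompatible examples, so a learner must again guess bits. Theorem 6 of [1] is proved there by reduction to the classical binary lower bounds. The standard computation of Assouad's method gives both settings at once, without citing those bounds.

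**Theorem 2.** *There is an absolute constant $c>0$ such that, if $n=d_N^{\mathcal U}(\mathcal H)\ge2$ and $0<\epsilon,\delta\le1/32$, then*

$$m^{re}_{\mathcal H,\mathcal U}(\epsilon,\delta)\ge c\,\frac{n+\ln(1/\delta)}{\epsilon},\qquad m^{ag}_{\mathcal H,\mathcal U}(\epsilon,\delta)\ge c\,\frac{n+\ln(1/\delta)}{\epsilon^2}.$$

Some nondegeneracy condition is necessary, although [1] leaves it implicit. For example, two constant classifiers form a class with $n=1$ that is learned from one realizable example.

*Proof.* Fix an integer $1\le s<n$. Take points $u_0,\dots,u_s$ and functions $f_0,f_1$ as in Definition 4, and put $e_{i,a}=(u_i,f_a(u_i))$. Let $(q,\gamma)=(16\epsilon,1)$ in the realizable setting and $(q,\gamma)=(1,16\epsilon)$ in the agnostic setting. Put $\eta=q\gamma^2\le1/2$. For $w\in\{0,1\}^s$, define

$$\mathcal D_w(e_{0,0})=1-q,\qquad\mathcal D_w(e_{i,w_i})=\frac{q(1+\gamma)}{2s},\qquad\mathcal D_w(e_{i,1-w_i})=\frac{q(1-\gamma)}{2s}\qquad(i\in[s]).$$

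Some $g_w\in\mathcal H$ is robustly correct on $e_{0,0}$ and on every $e_{i,w_i}$. In particular, $\mathcal D_w$ is realizable when $\gamma=1$.

Suppose that $\mathcal A$ meets Definition 1 with $m$ samples. Its output cannot be robustly correct on both $e_{i,0}$ and $e_{i,1}$. We can therefore choose bits $\hat w_i$, depending only on the output, such that it has loss $1$ on $e_{i,1-\hat w_i}$. Let $\theta$ be the fraction of $i\in[s]$ with $\hat w_i\ne w_i$.

The risk of the output exceeds that of $g_w$ by at least $q\gamma\theta=16\epsilon\theta$, so $\mathbb P[\theta>1/16]\le\delta$. Thus, for every $w$,

$$\mathbb E\,\theta\le1/8,\qquad\text{and}\qquad\mathbb E\,\theta\le\delta\ \text{ if }s=1.\tag{2}$$

Now let $w$ and $w'$ differ only in bit $i$. Summing over all examples $z$,

$$\sum_z\sqrt{\mathcal D_w(z)\mathcal D_{w'}(z)}=1-\frac qs\Big(1-\sqrt{1-\gamma^2}\Big)\ge1-\frac\eta s\ge\exp(-2\eta/s).$$

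Put $P=\mathcal D_w^m$ and $Q=\mathcal D_{w'}^m$. The Cauchy–Schwarz inequality and $\sum\max(P,Q)\le2$ give

$$P[\hat w_i\ne w_i]+Q[\hat w_i\ne w'_i]\ge\sum\min(P,Q)\ge\frac12\Big(\sum\sqrt{PQ}\Big)^2\ge\frac12\exp(-4\eta m/s),$$

where the sums run over samples. Averaging over $w$ and $i$ shows that $\mathbb E\,\theta\ge\frac14\exp(-4\eta m/s)$ for some $w$. Comparison with (2), for general $s$ and for $s=1$, yields

$$m\ge\frac{s\ln2}{4\eta}\qquad\text{and}\qquad m\ge\frac{\ln(1/(4\delta))}{4\eta}\ge\frac{\ln(1/\delta)}{8\eta}.$$

Take $s=n-1\ge n/2$, or let $s\to\infty$ if $n=\infty$. Since $\eta$ equals $16\epsilon$ or $256\epsilon^2$ in the two settings, averaging the two bounds proves the theorem. $\square$

## 5 The AN-dimension does not control the AG-dimension

Theorem 9 of [1] states that a class of AN-dimension zero need not be robustly learnable. This needs no second construction.

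**Corollary 1.** *The class in the proof of Theorem 1, which is not robustly PAC learnable, has $d_N^{\mathcal U}(\mathcal H)=0$ and $d_G^{\mathcal U}(\mathcal H)=\infty$.*

*Proof.* Each $h_t$ equals $1$ outside a countable set, so it takes the value $1$ in every ball of radius $r$. It is therefore never robustly correct on an example with another label, and $d_N^{\mathcal U}(\mathcal H)=0$. By (1), the set $\{x_{1,0},\dots,x_{n,0}\}$ meets Definition 3 with $f\equiv1$ for every $n$. $\square$

This also repairs the argument printed in [1] for that theorem. The class used there contains a hypothesis, indexed by the all-ones sequence, with zero risk under all the distributions considered. Those distributions cannot defeat the algorithm that always returns it. In our class, (1) excludes such a hypothesis.

## 6 Conclusion

Making each hypothesis non-robust on exactly one point of every pair turns proper robust learning into the prediction of arbitrary bits, while the graph dimension stays equal to one. A single explicit class then shows that neither finite graph dimension nor finite AN-dimension ensures proper robust learnability. The proof needs no auxiliary lemma, no union over sample sizes and no case analysis.

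## References

[1] J. Xu and W. Liu. On robust multiclass learnability. *NeurIPS*, 2022.

[2] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019. arXiv:1902.04217.

[3] I. Attias, S. Hanneke and Y. Mansour. A characterization of semi-supervised adversarially-robust PAC learnability. arXiv:2202.05420, 2022.

[4] R. Bhattacharjee, M. Hopkins, A. Kumar, H. Yu and K. Chaudhuri. Robust empirical risk minimization with tolerance. *ALT*, 2023. arXiv:2210.00635.

[5] V. Raman, U. Subedi and A. Tewari. On proper learnability between average- and worst-case robustness. arXiv:2211.05656, 2022.

[6] H. Ashtiani, V. Pathak and R. Urner. Simplifying adversarially robust PAC learning with tolerance. *COLT*, 2025. arXiv:2502.07232.

[7] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

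[8] P. Gourdeau, T. Lechner and R. Urner. On the computability of robust PAC learning. arXiv:2406.10161, 2024.

[9] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[11] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
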